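\documentclass[a4paper,DIV=11,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Seq}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\hat{\mathcal{P}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\hat{\mathcal{C}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
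\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Optimal Kernel Ambiguity Tubes over Unbounded Horizons in Data-driven Dynamics Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How wide must a kernel ambiguity set become when it is propagated for arbitrarily many steps through dynamics learned from $m$ transitions? For the conditional mean embedding with ridge parameter $\lambda$, Zhu (2023) gave a radius that can grow exponentially with the number of steps. We construct a computable ambiguity tube whose radius is of order $\lambda^{-1/2}\bigl(\rho_0+N\sqrt{\log(1/\delta)/m}\bigr)$ at all horizons simultaneously. Here $\rho_0$ is the initial radius, $N$ measures how well the sampling distribution covers the initial center, and $\delta$ is the failure probability. The result holds for every bounded kernel and every Markov system sampled at equilibrium, without mixing, smoothness or invariance of the kernel space. A lower bound, matching in all five parameters, shows that no method does better even for one step. The center of our tube is a new estimator built from triangular Gram matrices. It is optimal down to $\lambda\asymp1/m$, whereas powers of the usual ridge estimator are optimal only for $\lambda\gtrsim m^{-1/2}$.
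\end{abstract}

\section{Introduction}

This paper determines how much distributional ambiguity accumulates when a learned dynamics model is run forward in time. Distributions $p$ are represented by their embeddings $\cE p$ in a reproducing kernel Hilbert space (RKHS) $\HH$, where distance is the maximum mean discrepancy (MMD). The dynamics is represented by the regularized embedded Perron--Frobenius operator $\cP$, also called the conditional mean embedding \cite{Song,Klus}, with ridge parameter $\lambda$. This operator is unknown and must be learned.

\begin{problem}[Ambiguity tube]\label{prob}
Given $m$ observed transitions, a center $\nu_0\in\HH$ and a radius $\rho_0$, find centers $\nu_T$ and radii $\rho_T$, as small as possible, such that with probability at least $1-\delta$
\begin{equation}\label{eq:valid}
\|\cP^T\cE p_0-\nu_T\|\le\rho_T
\quad\text{for all $T\ge1$ and all distributions $p_0$ with }\|\cE p_0-\nu_0\|\le\rho_0 .
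\end{equation}
\end{problem}

Such tubes allow kernel distributionally robust optimization \cite{KDRO} to be applied along a trajectory. They were introduced by Zhu \cite{Zhu}, who iterates the empirical ridge estimator $\hP$. The main result of that paper is that \eqref{eq:valid} holds with $\nu_T=\hP^T\nu_0$ and\footnote{We start the sum at $i=0$, in agreement with the recursion in \cite[Algorithm~1]{Zhu}.}
\begin{equation}\label{eq:zhu}
\rho_T=(E+F)^T\rho_0+\sum_{i=0}^{T-1}(E+F)^iF\,\|\nu_{T-1-i}\|,
\qquad E=\|\hP\|,\quad F=\|\hP-\cP\|,
\end{equation}
where $F$ is then bounded by concentration or estimated by a bootstrap.

The closest later result is due to Inzerilli, Kostic, Lounici, Novelli and Pontil \cite{DLI}. After deflating the constant eigenfunction, they bound the MMD between the forecast and the true state distribution uniformly in time. Their bound multiplies a one-step error by two factors. The first is the sum of the norms of the powers of the deflated Koopman operator, which is finite only under geometric mixing. The second is the largest norm of a power of the estimator, which they control by assuming that $\HH$ is invariant under the dynamics. Without such assumptions one falls back on \eqref{eq:zhu}, which can be very far from the truth.

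\begin{example}
Section~\ref{sec:lower} describes a three-state chain that forgets its initial state at rate $2^{-T}$, and a kernel for which $\|\cP\|\ge1/(24\sqrt\lambda)$. Since $E+F\ge\|\cP\|$, the radius \eqref{eq:zhu} is at least $(24\sqrt\lambda)^{-T}\rho_0$. For small $\lambda$ it explodes, however many data are available.
\end{example}

We solve Problem~\ref{prob} optimally in the worst case, up to absolute constants. Our contributions are the following.

\paragraph*{1} For every bounded kernel and every Markov system sampled at equilibrium, we construct a tube with
\begin{equation}\label{eq:rate}
\sup_{T\ge1}\rho_T\le\frac{\rho_0}{2\sqrt\lambda}+12\,N\sqrt{\frac{\log(1/\delta)}{\lambda m}}
\end{equation}
(Theorem~\ref{thm:main}). If $\nu_0$ embeds a distribution with a square-integrable density relative to the invariant measure, then $N$ is at most the $L^2$ norm of that density. In general $N$ can be replaced by a statistic of the data (Corollary~\ref{cor:computable}). No operator error has to be estimated.

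\paragraph*{2} The order of \eqref{eq:rate} cannot be improved in any of $\rho_0,N,\lambda,m,\delta$, by any method, even at $T=1$ (Theorem~\ref{thm:lower}). In the minimax sense, therefore, errors do not compound: a tube for all horizons is no wider than a ball for one step.

\paragraph*{3} For the original centers $\hP^T\nu_0$ we also obtain a radius without the factors $(E+F)^i$. It has the optimal order when $\lambda\gtrsim m^{-1/2}$ (Proposition~\ref{prop:plugin}). For smaller $\lambda$ these centers can lose a factor $1/(\lambda\sqrt m)$ (Proposition~\ref{prop:pluginlower}), so a different estimator is necessary. Small $\lambda$ matters because it reduces the regularization bias. We use it to forecast the true state distribution uniformly in time without the two assumptions of \cite{DLI} (Proposition~\ref{prop:true}).

\medskip
All proofs are in the appendices.

\section{Preliminaries}

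\subsection{Dynamics, kernel and data}

Consider a Markov transition kernel on a standard Borel space $\XX$ with an invariant probability measure $\mu$. An example is the Langevin equation $\mathrm dX_t=-\nabla V(X_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dW_t$ observed at a fixed lag. Let $(X,Y)$ be two consecutive states with $X\sim\mu$, so that also $Y\sim\mu$. The Koopman operator $\cK f(x)=\E[f(Y)\mid X=x]$ is a contraction on $L^2_\mu$. Its adjoint $\cK^*$ propagates densities relative to $\mu$. The following assumptions hold throughout.

\begin{assumption}
The kernel $k$ is measurable and positive semidefinite, its RKHS $\HH$ is separable, and $k(x,x)\le1$ for all $x$. The ridge parameter satisfies $0<\lambda\le1$.
\end{assumption}

\begin{assumption}
The training pairs $z_i=(x_i,y_i)$, $i=1,\dots,m$, are independent copies of $(X,Y)$.
\end{assumption}

Any bounded kernel can be normalized by dividing $k$ and $\lambda$ by the same constant. We write $\Phi(x)=k(x,\cdot)$ and $(a\otimes b)h=\ip bh a$. Norms without a subscript are Hilbert space norms for vectors and operator norms for operators.

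\subsection{Embedded evolution operators}

Let $\iota\colon\HH\to L^2_\mu$ be the inclusion. The embedding of a distribution $p$ is $\cE p=\int\Phi\,\mathrm dp$. For $q\in L^2_\mu$ we put $\cE q=\int q\,\Phi\,\mathrm d\mu=\iota^*q$. Define
\[
\cC_{XX}=\E[\Phi(X)\otimes\Phi(X)],\qquad
\cC_{YY}=\E[\Phi(Y)\otimes\Phi(Y)],\qquad
\cC_{YX}=\E[\Phi(Y)\otimes\Phi(X)].
\]
Then $\cC_{XX}=\cC_{YY}=\iota^*\iota$ and $\cC_{YX}=\iota^*\cK^*\iota$. The operator to be propagated, denoted $\cP^t_{\HH,\lambda}$ in \cite{Zhu}, is
\[
\cP=\cC_{YX}\cC_\lambda^{-1},\qquad \cC_\lambda=\cC_{XX}+\lambda I .
\]
A hat means that the law of $(X,Y)$ is replaced by the empirical law of the training pairs. Let $K_{XX},K_{YY}$ be the Gram matrices of the $x_i$ and of the $y_i$, and for $\nu\in\HH$ let $\nu(\mathbf x)=(\nu(x_i))_{i\le m}$. Then
\begin{equation}\label{eq:ridge}
\hP\nu=\sum_{i=1}^m\bigl[(K_{XX}+m\lambda I)^{-1}\nu(\mathbf x)\bigr]_i\,\Phi(y_i).
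\end{equation}

\subsection{Ambiguity sets and coverage}

The MMD between $p$ and $p'$ is $\|\cE p-\cE p'\|$, and an ambiguity set is a ball for this distance. The statistical cost of propagating a center $\nu$ will be governed by
\[
\|\nu\|_\lambda:=\|\cC_\lambda^{-1/2}\nu\|=\sup\{\ip h\nu:\ \ip h{\cC_\lambda h}\le1\}.
\]
The number $N$ in \eqref{eq:rate} is $\|\nu_0\|_\lambda$. The variational formula gives
\[
\|\nu\|_\lambda\le\|q\|_{L^2_\mu}+\lambda^{-1/2}\|\nu-\cE q\|\qquad\text{for every }q\in L^2_\mu .
\]
Thus $N\le\lambda^{-1/2}$ whenever $\nu_0$ embeds a distribution, and $N\le\|q\|_{L^2_\mu}+\rho_0/\sqrt\lambda$ whenever the initial ball contains a distribution with density $q$.

\section{Propagating MMD ambiguity sets over unbounded horizons}

\subsection{Multistep propagation without compounding}

We estimate the whole sequence $(\cP^j)_{j\ge1}$ at once. It solves the equations $Q_j\cC_\lambda=Q_{j-1}\cC_{YX}$ with $Q_0=I$, and we apply averaged stochastic approximation to this infinite linear system. This is an operator version of fixed-horizon temporal difference learning \cite{DeAsis}, with averaging as in \cite{Polyak}.

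Fix a step size $\eta$ and let $\alpha=1-\eta\lambda$. Put $Q^i_0=I$ for all $i$ and $Q^0_j=0$ for $j\ge1$. For $i=1,\dots,m$ and $j\ge1$, let
\begin{equation}\label{eq:rec}
Q^i_j=\alpha Q^{i-1}_j+\eta\,\bigl(Q^{i-1}_{j-1}\Phi(y_i)-Q^{i-1}_j\Phi(x_i)\bigr)\otimes\Phi(x_i),
\qquad
\bar Q_j=\frac1m\sum_{i=0}^{m-1}Q^i_j .
\end{equation}
The superscript counts samples and the subscript is the horizon. Our estimate of $\cP^T$ is $\bar Q_T$.

\begin{theorem}[Horizon-free propagation]\label{thm:main}
Let $0<\delta\le1/\mathrm e$, $\tau=\log(1/\delta)$, $m\ge16\tau$ and $\eta=1/(16\tau)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{T\ge1}\,\bigl\|(\bar Q_T-\cP^T)\,\cC_\lambda^{1/2}\bigr\|_{\HS}\le\varepsilon:=12\sqrt{\frac{\tau}{\lambda m}} .
\end{equation}
On this event, for all $T\ge1$, all $\nu_0\in\HH$ and all distributions $p_0$,
\begin{equation}\label{eq:tube}
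\|\cP^T\cE p_0-\bar Q_T\nu_0\|\le a_T\,\|\cE p_0-\nu_0\|+\varepsilon\,\|\nu_0\|_\lambda,
\qquad
a_T:=\min\Bigl\{\frac1{2\sqrt\lambda},\ \|\bar Q_T\|+\frac{\varepsilon}{\sqrt\lambda}\Bigr\}.
\end{equation}
\end{theorem}

In particular $\sup_T\|\bar Q_T-\cP^T\|\le12\sqrt\tau/(\lambda\sqrt m)$, which is the order of the one-step bound in \cite[Theorem~3.14]{Klus}. The factor $a_T$ lies between the exact amplification $\|\cP^T\|$ of a Hilbert ball and $\|\cP^T\|+2\varepsilon/\sqrt\lambda$.

The only unknown quantity in the resulting radius is $\|\nu_0\|_\lambda$. We replace it by
\begin{equation}\label{eq:Nhat}
\hat N:=\sqrt2\,\|\hC_\lambda^{-1/2}\nu_0\|
=\sqrt{\frac2\lambda\Bigl(\|\nu_0\|^2-\nu_0(\mathbf x)^\top(K_{XX}+m\lambda I)^{-1}\nu_0(\mathbf x)\Bigr)} .
\end{equation}

\begin{corollary}[Computable tube]\label{cor:computable}
Suppose in addition that $\lambda m\ge16\tau$ and that $\nu_0$ does not depend on the training pairs. Then $\nu_T=\bar Q_T\nu_0$ and $\rho_T=a_T\rho_0+\varepsilon\hat N$ satisfy \eqref{eq:valid} with probability at least $1-2\delta$, and
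\[
\E\sup_{T\ge1}\rho_T\le\frac{\rho_0}{2\sqrt\lambda}+18\,\|\nu_0\|_\lambda\sqrt{\frac\tau{\lambda m}} .
\]
\end{corollary}

\paragraph{Matrix representation}
Define two strictly upper triangular $m\times m$ matrices and a diagonal matrix by
\begin{gather*}
(U_X)_{li}=\eta\,\alpha^{i-1-l}k(x_l,x_i)\,1_{l<i},\qquad
(U_Y)_{li}=\eta\,\alpha^{i-1-l}k(x_l,y_i)\,1_{l<i},\\
\Lambda=\diag\Bigl(\frac{1-\alpha^{m-l}}{\lambda m}\Bigr)_{l\le m}.
\end{gather*}
We show in Appendix~\ref{app:comp} that
\begin{equation}\label{eq:matrix}
\bar Q_T\nu=\sum_{i=1}^m[B_T\,\nu(\mathbf x)]_i\,\Phi(y_i),\qquad
B_T=\bigl[(I+U_X)^{-1}U_Y\bigr]^{T-1}(I+U_X)^{-1}\Lambda .
\end{equation}
Hence $\|\bar Q_T\|=\|K_{YY}^{1/2}B_TK_{XX}^{1/2}\|$. The centers are still generated by iterating one matrix, and each step costs $O(m^2)$ operations. Algorithm~\ref{alg} collects the procedure.

\begin{algorithm}[ht]
\caption{Ambiguity tube from triangular Gram matrices}\label{alg}
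\KwData{Training pairs, ridge parameter $\lambda$, level $\delta$, initial center $\nu_0$ and radius $\rho_0$}
\KwResult{Centers $\nu_T$ and radii $\rho_T$ satisfying \eqref{eq:valid} with probability at least $1-2\delta$}
Set $\eta$ and $\varepsilon$ as in Theorem~\ref{thm:main} and compute $\hat N$ from \eqref{eq:Nhat}\;
$b\gets\Lambda\,\nu_0(\mathbf x)$\;
\For{$T=1,2,\dots$}{
Solve the triangular system $(I+U_X)w=b$\;
$\nu_T\gets\sum_iw_i\Phi(y_i)$ and $\rho_T\gets a_T\rho_0+\varepsilon\hat N$\;
$b\gets U_Yw$\;
}
\end{algorithm}

\subsection{A tube around the iterated ridge estimator}

Exchanging the roles of the true and the empirical law in the proof gives a counterpart of \eqref{eq:zhu} with the same centers.

\begin{proposition}\label{prop:plugin}
Let $0<\delta<1$ and $\ell=\log(2/\delta)$. With probability at least $1-\delta$, for all $T\ge1$, $\nu_0$ and $p_0$,
\begin{equation}\label{eq:plugin}
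\|\cP^T\cE p_0-\hP^T\nu_0\|\le\frac{\|\cE p_0-\nu_0\|}{2\sqrt\lambda}
+\Bigl(\sqrt{\frac{2\ell}m}+\frac{4\ell}{m\sqrt\lambda}\Bigr)
\Bigl(\sum_{j=0}^{T-1}\|\hC_\lambda^{-1}\hP^j\nu_0\|^2\Bigr)^{1/2}.
\end{equation}
If $\lambda\ge5\sqrt{\ell/m}$, then outside a further event of probability at most $\delta$ the second term is at most $3\,\|\hC_\lambda^{-1/2}\nu_0\|\sqrt{\ell/(\lambda m)}$ for all $T$ and $\nu_0$.
\end{proposition}

\subsection{From the regularized operator to the true state distribution}

So far the reference path has been $\cP^T\cE p_0$, as in \cite{Zhu}. Now let $p_T$ be the true distribution after $T$ steps. Assume that $p_0$ has a bounded density $q$ relative to $\mu$. Then $p_T$ has density $1+u_T$, where $u_T=(\cK^*)^T(q-1)$.

Let $\hat\nu_0$ and $\hat\nu_\mu$ be the empirical embeddings of $m$ independent draws from $p_0$ and from $\mu$, independent of the training pairs. Following the deflation idea of \cite{DLI}, we propagate only the deviation from equilibrium:
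\[
\tilde\nu_T=\hat\nu_\mu+\bar Q_T(\hat\nu_0-\hat\nu_\mu).
\]

\begin{proposition}\label{prop:true}
Let $\eta=1/16$ and $m\ge16$.

(i) Suppose that $\HH$ is dense in $L^2_\mu$ and that $\|u_T\|_{L^2_\mu}\to0$. If $\lambda\to0$ and $\lambda m\to\infty$, then $\sup_{T\ge1}\|\tilde\nu_T-\cE p_T\|\to0$ in probability.

(ii) Let $\lambda=1/m$ and $s=\sum_{j\ge0}\|\cK_0^j\|$, where $\cK_0$ is the restriction of $\cK$ to functions of mean zero. Then, for an absolute constant $C$,
\[
\E\sup_{T\ge1}\|\tilde\nu_T-\cE p_T\|^2\le
C\sum_{j\ge0}\inf_{h\in\HH}\Bigl\{\|u_j-h\|_{L^2_\mu}^2+\frac{\|h\|^2}m\Bigr\}
+\frac{C\,s^2\|q\|_\infty}m .
\]
\end{proposition}

By the spectral theorem, the condition $u_T\to0$ in (i) holds for every ergodic Langevin diffusion, with or without a Poincar\'e inequality. Neither part requires $\HH$ to be invariant. In (ii), only the one path of densities being forecast has to be approximable in $\HH$. For instance, the right-hand side is $O(1/m)$ if $s<\infty$ and $\sum_j\|u_j\|_\HH^2<\infty$.

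\section{Examples and lower bounds}

\subsection{No tube is narrower}\label{sec:lower}

Call a procedure \emph{$\delta$-valid} for a family of systems if \eqref{eq:valid} holds with probability at least $1-\delta$ for each member. The procedure may know the kernel and the family.

Our first example has three states, with features in $\R^2$ given by
\[
\Phi(1)=\sqrt\lambda\,e_1,\qquad\Phi(2)=e_2,\qquad\Phi(3)=e_1 .
\]
For $\theta\in[\lambda,2\lambda]$ let $\mu_\theta=(\frac{1-\theta}2,\frac{1-\theta}2,\theta)$. With probability $1/2$ the chain draws a fresh state from $\mu_\theta$. Otherwise it applies the permutation that exchanges $1$ and $2$ and fixes $3$. The chain is reversible with respect to $\mu_\theta$, and $\|\cK_0\|=1/2$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\lambda\le1/8$, $0<\delta\le1/16$, $\tau=\log(1/\delta)$ and $\lambda m\ge\tau$.

(i) Let $1\le N\le1/(2\sqrt\lambda)$ and $0\le\rho_0\le1/2$. In the three-state example, $\nu_0=N\sqrt\lambda\,e_1$ is the embedding of a distribution, and $\|\nu_0\|_\lambda\le N$ for every $\theta$. Under $\theta=\lambda$, every $\delta$-valid procedure satisfies, with probability at least $1/2$,
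\[
\rho_1\ge\frac{\rho_0}{48\sqrt\lambda}+\frac N{2500}\sqrt{\frac\tau{\lambda m}} .
\]

(ii) Let $k$ be any kernel for which there are points $x_\pm$ with $k(x_\pm,x_\pm)=1$ and $k(x_+,x_-)\le1/2$. Consider the symmetric chains on $\{x_+,x_-\}$ with uniform $\mu$, and let $\nu_0=\Phi(x_+)$, so that $\|\nu_0\|_\lambda\le\sqrt2$. For the chain with switching probability $\lambda$, every $\delta$-valid procedure satisfies $\rho_{\lfloor1/\lambda\rfloor}\ge c\sqrt{\tau/(\lambda m)}$ with probability at least $1/2$. Here $c>0$ is an absolute constant.
\end{theorem}

Part (i) matches \eqref{eq:rate} term by term. Part (ii) shows that the rate $(\lambda m)^{-1/2}$ is also necessary for standard fixed kernels, such as the Gaussian kernel.

\subsection{The iterated ridge estimator is suboptimal}

Our second example is the Ornstein--Uhlenbeck process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$, the test system of \cite{Zhu}, observed at lag $\log2$.

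\begin{proposition}\label{prop:pluginlower}
There are absolute constants $c,m_0>0$ with the following property. For all $m\ge m_0$ and $1/m\le\lambda\le m^{-1/2}$, there are a kernel with $k(x,x)\le1$ and an embedded distribution $\nu_0$ with $\|\nu_0\|_\lambda\le\sqrt2$ such that, for this process,
\[
\Prob\Bigl(\|\hP^T\nu_0-\cP^T\nu_0\|\ge\frac{c}{\lambda^{3/2}m}\Bigr)\ge\frac13
\qquad\text{at }T=\lfloor1/\lambda\rfloor .
\]
\end{proposition}

For example, at $\lambda=m^{-3/4}$ the error of $\hP^T\nu_0$ is at least of order $m^{1/8}$. On the same data, the error of $\bar Q_T\nu_0$ is $O(m^{-1/8})$ at every horizon.

\subsection{Further related works}

One-step error bounds for kernel Koopman estimators are given in \cite{Klus,Philipp,Kachaiev}, among many others. Recent multistep guarantees include bounds based on invariance diagnostics \cite{Conradie}, and conformal bounds whose propagation factor stays bounded when the predictor is contractive \cite{Conformal}.

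Several of our tools come from reinforcement learning. That sampling at equilibrium stabilizes temporal difference learning was shown by Tsitsiklis and Van Roy \cite{TVR}; see \cite{vdL} for a related use of weighting in fitted value iteration. Lemma~\ref{lem:energy} is a version, for sequences of operators, of the Dirichlet form identity used by Ollivier \cite{Ollivier} and by Liu and Olshevsky \cite{Liu}. The latter derive from it a discount-independent bound in the Dirichlet seminorm. Telescoping identities like \eqref{eq:telescope} are standard in policy evaluation \cite{Duan}. Discounted temporal difference learning in an RKHS is analyzed in \cite{Berthier}, and step sizes that depend on the confidence level appear in \cite{Samsonov}. Kong and Valiant \cite{Kong} used triangular parts of Gram matrices to remove bias from spectral moments. What we add is a bound on the joint residual of all horizons (Lemma~\ref{lem:residual}), its conversion into an ambiguity tube, and the lower bounds.

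\section{Discussion and future works}

For systems sampled at equilibrium, the growth in \eqref{eq:zhu} can be removed entirely, and \eqref{eq:rate} is the smallest possible order of an ambiguity tube. This optimality is a worst-case statement. For a particular system and a short horizon, \eqref{eq:zhu} with a sharp value of $F$ may be smaller.

Two limitations remain. First, \eqref{eq:zhu} is a deterministic inequality that holds for any sampling scheme, whereas our proofs use a bounded kernel and independent pairs with equal marginals. Second, our computable radii cover the regularized path, as in \cite{Zhu}. The approximation term in Proposition~\ref{prop:true} is not computed from the data. Extending the tube to controlled systems, where the invariant measure changes with the policy, is the natural next step.

{\small
\begin{thebibliography}{99}
\bibitem{Conformal} M.~Bakhtiaridoust, D.~Baumann, and S.~Deka. Uncertainty quantification via invariant-measure conformal prediction. arXiv:2606.31607, 2026.
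\bibitem{Berthier} E.~Berthier, Z.~Kobeissi, and F.~Bach. A non-asymptotic analysis of non-parametric temporal-difference learning. In \emph{NeurIPS}, 2022.
\bibitem{Conradie} G.~Conradie, N.~Boull\'e, J.-C.~Loiseau, S.~L.~Brunton, and M.~J.~Colbrook. Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091, 2026.
\bibitem{DeAsis} K.~De~Asis, A.~Chan, S.~Pitis, R.~S.~Sutton, and D.~Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. In \emph{AAAI}, 2020.
\bibitem{Duan} Y.~Duan, Z.~Jia, and M.~Wang. Minimax-optimal off-policy evaluation with linear function approximation. In \emph{ICML}, 2020.
\bibitem{DLI} P.~Inzerilli, V.~Kostic, K.~Lounici, P.~Novelli, and M.~Pontil. Consistent long-term forecasting of ergodic dynamical systems. arXiv:2312.13426, 2023.
\bibitem{Kachaiev} O.~Kachaiev, S.~Villa, and L.~Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.
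\bibitem{Klus} S.~Klus, I.~Schuster, and K.~Muandet. Eigendecompositions of transfer operators in reproducing kernel Hilbert spaces. \emph{J. Nonlinear Sci.}, 30, 2020. arXiv:1712.01572.
\bibitem{Kong} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.}, 45, 2017.
\bibitem{Liu} R.~Liu and A.~Olshevsky. Temporal difference learning as gradient splitting. In \emph{ICML}, 2021.
\bibitem{Ollivier} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
\bibitem{Philipp} F.~Philipp, M.~Schaller, K.~Worthmann, S.~Peitz, and F.~N\"uske. Error bounds for kernel-based approximations of the Koopman operator. arXiv:2301.08637, 2023.
\bibitem{Polyak} B.~T.~Polyak and A.~B.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem{Samsonov} S.~Samsonov, D.~Tiapkin, A.~Naumov, and E.~Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. In \emph{COLT}, 2024.
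\bibitem{SZ} S.~Smale and D.-X.~Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.}, 26, 2007.
\bibitem{Song} L.~Song, J.~Huang, A.~Smola, and K.~Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. In \emph{ICML}, 2009.
\bibitem{TVR} J.~N.~Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{vdL} L.~van~der~Laan and N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
\bibitem{Zhu} J.-J.~Zhu. Propagating kernel ambiguity sets in nonlinear data-driven dynamics models. arXiv:2304.14057, 2023.
\bibitem{KDRO} J.-J.~Zhu, W.~Jitkrittum, M.~Diehl, and B.~Sch\"olkopf. Kernel distributionally robust optimization: generalized duality theorem and stochastic approximation. In \emph{AISTATS}, 2021.
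\end{thebibliography}
}

\appendix

\section{Derivation of the ambiguity tubes}

\subsection{Set-up}

Let $\Seq$ be the Hilbert space of sequences $Q=(Q_j)_{j\ge1}$ of operators on $\HH$ with $\|Q\|^2:=\sum_{j\ge1}\|Q_j\|_\HS^2<\infty$. We always use the convention $Q_0=I$. For $z=(x,y)$ and $j\ge1$ define
\begin{gather*}
d_j(Q,z)=Q_{j-1}\Phi(y)-Q_j\Phi(x),\qquad g(Q,z)=\bigl(d_j(Q,z)\otimes\Phi(x)\bigr)_{j\ge1},\\
G(Q)=\E_z\,g(Q,z),\qquad D(Q)=\E_z\sum_{j\ge1}\|d_j(Q,z)\|^2,\qquad R(Q)=G(Q)-\lambda Q,
\end{gather*}
where $\E_z$ integrates $z$ against the law of $(X,Y)$. The maps $G$ and $R$ are affine, and $D$ is convex. Since $\|\Phi\|\le1$,
\begin{equation}\label{eq:gbounds}
\E_z\|g(Q,z)\|^2\le D(Q),\qquad\|g(Q,z)\|\le\sqrt{1+\|Q\|^2}+\|Q\| .
\end{equation}
The recursion \eqref{eq:rec} reads $Q^i=\alpha Q^{i-1}+\eta\,g(Q^{i-1},z_i)$ with $Q^0=0$.

The residual has components $R_j(Q)=Q_{j-1}\cC_{YX}-Q_j\cC_\lambda$. Hence $R_j(Q)\cC_\lambda^{-1}=Q_{j-1}\cP-Q_j$, and telescoping gives
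\begin{equation}\label{eq:telescope}
\cP^T-Q_T=\sum_{j=1}^TR_j(Q)\,\cC_\lambda^{-1}\cP^{T-j}.
\end{equation}
This identity holds for any law of $(X,Y)$, including the empirical one. The next lemma shows that the factors multiplying the residuals are square summable.

\begin{lemma}\label{lem:dissipation}
For any law of $(X,Y)$ with $\cC_{YY}\preceq\cC_\lambda$, and all $\nu\in\HH$ and $T\ge1$,
\[
\lambda\sum_{j\ge0}\|\cC_\lambda^{-1}\cP^j\nu\|^2\le\|\nu\|_\lambda^2,\qquad
\|\cP^T\|\le\frac{(1+\lambda)^{-(T-1)/2}}{2\sqrt\lambda}.
\]
Consequently, for every $Q\in\Seq$,
\begin{equation}\label{eq:res2err}
\sup_{T\ge1}\|(\cP^T-Q_T)\cC_\lambda^{1/2}\|_\HS\le\lambda^{-1/2}\|R(Q)\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $w_j=\cC_\lambda^{-1}\cP^j\nu$ and $\sigma_j^2=\E\,w_j(X)^2$. Then $\|\cP^j\nu\|_\lambda^2=\sigma_j^2+\lambda\|w_j\|^2$. For $h\in\HH$,
\[
\ip h{\cP^{j+1}\nu}=\E[h(Y)w_j(X)]\le\sigma_j\,\ip h{\cC_{YY}h}^{1/2}.
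\]
As $\cC_{YY}\preceq\cC_\lambda$ and $\cC_{YY}\preceq I$, we obtain $\|\cP^{j+1}\nu\|_\lambda\le\sigma_j$ and $\|\cP^{j+1}\nu\|\le\sigma_j$. Thus
\[
\lambda\|w_j\|^2\le\|\cP^j\nu\|_\lambda^2-\|\cP^{j+1}\nu\|_\lambda^2,
\]
and summing over $j$ proves the first claim.

Since $\sigma_{j+1}\le\|w_{j+1}\|$, we also have $(1+\lambda)\sigma_{j+1}^2\le\|\cP^{j+1}\nu\|_\lambda^2\le\sigma_j^2$. Moreover $\sigma_0=\|\cC_{XX}^{1/2}\cC_\lambda^{-1}\nu\|\le\|\nu\|/(2\sqrt\lambda)$. Together with $\|\cP^T\nu\|\le\sigma_{T-1}$, this proves the second claim.

By \eqref{eq:telescope}, $(\cP^T-Q_T)\cC_\lambda^{1/2}$ is the product of the row $(R_j(Q))_{j\le T}$ and the column $(\cC_\lambda^{-1}\cP^{T-j}\cC_\lambda^{1/2})_{j\le T}$. The row has Hilbert--Schmidt norm at most $\|R(Q)\|$. By the first claim, the column has operator norm at most $\lambda^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:energy}
For every $Q\in\Seq$ we have $2\ip Q{G(Q)}=\tr\cC_{XX}-D(Q)\le1-D(Q)$.
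\end{lemma}

\begin{proof}
With $d_j=d_j(Q,z)$,
\[
2\ip{Q_j}{d_j\otimes\Phi(x)}_\HS=2\ip{Q_j\Phi(x)}{d_j}=\|Q_{j-1}\Phi(y)\|^2-\|Q_j\Phi(x)\|^2-\|d_j\|^2 .
\]
Take expectations and sum over $j\ge1$. All series converge absolutely. Because $X$ and $Y$ have the same law, the first two terms telescope to $\E\|\Phi(Y)\|^2=\tr\cC_{XX}\le1$.
\end{proof}

\subsection{The residual of the averaged iterate}

\begin{lemma}\label{lem:residual}
Let $\tau\ge1$, $\eta=1/(16\tau)$ and $m\ge16\tau$. Then $\|R(\bar Q)\|\le12\sqrt{\tau/m}$ with probability at least $1-\mathrm e^{-\tau}$. Moreover,
\begin{equation}\label{eq:moments}
\E\|R(\bar Q)\|^2\le\frac{32\tau}m,\qquad\E\|\bar Q\|^2\le\frac1{2\lambda},\qquad\E D(\bar Q)\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $g_i=g(Q^{i-1},z_i)$, $\xi_i=g_i-G(Q^{i-1})$ and $M_i=\xi_1+\dots+\xi_i$. Then $Q^i-Q^{i-1}=\eta R(Q^{i-1})+\eta\xi_i$. Since $R$ is affine, summation gives $\eta m\,R(\bar Q)=Q^m-\eta M_m$. With $Z_i=(Q^i,\eta M_i)\in\Seq\oplus\Seq$ we obtain
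\begin{equation}\label{eq:RZ}
\|R(\bar Q)\|^2\le\frac{2\|Z_m\|^2}{(\eta m)^2}.
\end{equation}
We show that $V_i^\tau$ is a supermartingale, where
\[
V_i=1+\|Z_i\|^2+\eta(m-i),\qquad 0\le i\le m .
\]

\emph{One step.} Fix $i\ge1$, and let $\E'$ be the expectation given $z_1,\dots,z_{i-1}$. Put
\[
D=D(Q^{i-1}),\qquad v=V_{i-1}-\eta,\qquad\tilde Z=(\alpha Q^{i-1},\eta M_{i-1}),\qquad\zeta=(g_i,\xi_i).
\]
Then $Z_i=\tilde Z+\eta\zeta$, $\|\tilde Z\|\le\|Z_{i-1}\|$ and $v\ge1+\|Z_{i-1}\|^2$. Therefore
\[
\|Z_i\|^2\le\|Z_{i-1}\|^2+\Delta,\qquad V_i\le v+\Delta,\qquad\text{where }\Delta:=2\eta\ip{\tilde Z}\zeta+\eta^2\|\zeta\|^2 .
\]
By \eqref{eq:gbounds}, $\E'\|\zeta\|^2\le2D$, $\|g_i\|\le2\sqrt v$ and $\|\xi_i\|\le4\sqrt v$. So $\|\zeta\|\le5\sqrt v$. Since $\E'\xi_i=0$ and $\alpha-2\eta\ge1-3\eta\ge13/16$, Lemma~\ref{lem:energy} yields
\begin{equation}\label{eq:drift}
\E'\Delta\le\eta\alpha(1-D)+2\eta^2D\le\eta-\tfrac{13}{16}\,\eta D .
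\end{equation}
Also $|\Delta|\le\eta\|\zeta\|\sqrt v\,(2+5\eta)\le\frac52\eta\|\zeta\|\sqrt v$. Using $\tau\eta=1/16$, we get
\[
\Bigl|\frac{\tau\Delta}v\Bigr|\le\frac{25}{32},\qquad
\E'\Bigl(\frac{\tau\Delta}v\Bigr)^2\le\frac{25}2\,\frac{\tau^2\eta^2D}v=\frac{25}{32}\,\frac{\tau\eta D}v .
\]
Now use $1+t\le\mathrm e^t$, and $\mathrm e^t\le1+t+t^2$ for $|t|\le1$:
\[
\E'V_i^\tau\le v^\tau\,\E'\mathrm e^{\tau\Delta/v}
\le v^\tau\Bigl(1+\frac{\tau\eta}v\Bigl[1-\frac{13}{16}D+\frac{25}{32}D\Bigr]\Bigr)
\le v^\tau\Bigl(1+\frac{\tau\eta}v\Bigr)\le(v+\eta)^\tau=V_{i-1}^\tau .
\]
The last inequality is Bernoulli's.

\emph{Tail bound.} We have $V_0=1+\eta m$. By Markov's inequality, $V_m\le\mathrm e(1+\eta m)$ with probability at least $1-\mathrm e^{-\tau}$. As $\eta m\ge1$, this implies $\|Z_m\|^2\le(2\mathrm e-1)\eta m$. Then \eqref{eq:RZ} gives $\|R(\bar Q)\|^2\le32(2\mathrm e-1)\tau/m\le144\,\tau/m$.

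\emph{Second moments.} By \eqref{eq:drift}, $\E\|Z_m\|^2\le\eta m$, which with \eqref{eq:RZ} proves the first bound in \eqref{eq:moments}. Lemma~\ref{lem:energy} and \eqref{eq:gbounds} also give
\[
\E\|Q^i\|^2\le\alpha^2\,\E\|Q^{i-1}\|^2+\alpha\eta-\eta(\alpha-\eta)\,\E D(Q^{i-1}).
\]
Dropping the last term shows that $\E\|Q^i\|^2\le\alpha\eta/(1-\alpha^2)\le1/(2\lambda)$. Summing over $i$ shows that $\frac1m\sum_{i<m}\E D(Q^i)\le\alpha/(\alpha-\eta)\le2$. Both bounds pass to $\bar Q$ by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dissipation} applies because $\cC_{YY}=\cC_{XX}$. Lemma~\ref{lem:residual} and \eqref{eq:res2err} give \eqref{eq:main}. On that event, $\|(\bar Q_T-\cP^T)\nu\|\le\varepsilon\|\nu\|_\lambda\le\varepsilon\|\nu\|/\sqrt\lambda$ for all $\nu$. Together with Lemma~\ref{lem:dissipation}, this gives $\|\cP^T\|\le a_T$. Now \eqref{eq:tube} follows from
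\[
\cP^T\cE p_0-\bar Q_T\nu_0=\cP^T(\cE p_0-\nu_0)+(\cP^T-\bar Q_T)\nu_0 .\qedhere
\]
\end{proof}

\subsection{Computable radius and matrix representation}\label{app:comp}

\begin{proof}[Proof of Corollary~\ref{cor:computable}]
The two expressions in \eqref{eq:Nhat} agree by the Woodbury identity. We may assume $N=\|\nu_0\|_\lambda>0$. Let $w=\cC_\lambda^{-1}\nu_0$, so that $\ip w{\cC_\lambda w}=\ip w{\nu_0}=N^2$. The variables $w(x_i)^2/N^2$ lie in $[0,1/\lambda]$, have mean at most $1$, and hence have variance at most $1/\lambda$. By Bernstein's inequality, their average exceeds its mean by more than $1$ with probability at most $\exp(-3\lambda m/8)\le\delta$. Otherwise $\ip w{\hC_\lambda w}\le2N^2$, so
\[
N^2=\ip w{\nu_0}\le\sqrt2N\,\|\hC_\lambda^{-1/2}\nu_0\|=N\hat N .
\]
Hence $N\le\hat N$, and \eqref{eq:valid} follows from Theorem~\ref{thm:main}.

For the size of the radius, let $\gamma=(1+1/(\lambda m))^{-1}\ge16/17$. For a fixed operator $A\succeq\lambda I$, the Sherman--Morrison formula gives
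\[
\E\Bigl(A+\frac{\Phi(X)\otimes\Phi(X)}m\Bigr)^{-1}\preceq A^{-1}-\frac\gamma mA^{-1}\cC_{XX}A^{-1}\preceq\Bigl(A+\frac\gamma m\cC_{XX}\Bigr)^{-1}.
\]
Apply this to one sample at a time, conditionally on the others. We obtain $\E\,\hC_\lambda^{-1}\preceq(\gamma\cC_{XX}+\lambda I)^{-1}\preceq\gamma^{-1}\cC_\lambda^{-1}$. Thus $\E\hat N\le\sqrt{17/8}\,N\le\frac32N$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:matrix}]
Let $d_{ij}=d_j(Q^{i-1},z_i)$. Unrolling \eqref{eq:rec} gives, for $j\ge1$,
\[
Q^i_j=\eta\sum_{l\le i}\alpha^{i-l}\,d_{lj}\otimes\Phi(x_l).
\]
Let $\Psi_j,\Phi_Y\colon\R^m\to\HH$ send the $i$th basis vector to $d_{ij}$ and to $\Phi(y_i)$, respectively. Inserting the last display into the definition of $d_{ij}$ yields
\[
\Psi_1(I+U_X)=\Phi_Y,\qquad\Psi_j(I+U_X)=\Psi_{j-1}U_Y\quad(j\ge2).
\]
Finally, $\frac\eta m\sum_{i=l}^{m-1}\alpha^{i-l}=\Lambda_{ll}$, so $\bar Q_T\nu=\Psi_T\Lambda\,\nu(\mathbf x)=\Phi_YB_T\,\nu(\mathbf x)$.
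\end{proof}

\subsection{The iterated ridge estimator}

We use the following inequality \cite[Lemma~2]{SZ}. Let $\psi_1,\dots,\psi_m$ be i.i.d.\ random elements of a separable Hilbert space, with $\|\psi_1\|\le L$ and $\E\|\psi_1\|^2\le\sigma^2$. Then, with probability at least $1-\delta$ and $\ell=\log(2/\delta)$,
\begin{equation}\label{eq:SZ}
\Bigl\|\frac1m\sum_{i=1}^m\psi_i-\E\psi_1\Bigr\|\le\sqrt{\frac{2\sigma^2\ell}m}+\frac{2L\ell}m .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
The operator $\cP$ is Hilbert--Schmidt, and its powers decay geometrically by Lemma~\ref{lem:dissipation}. So $Q^\star=(\cP^j)_{j\ge1}$ lies in $\Seq$. Since $G(Q^\star)=\lambda Q^\star$, Lemma~\ref{lem:energy} gives $2\lambda\|Q^\star\|^2+D(Q^\star)\le1$. By \eqref{eq:gbounds}, the variables $\psi_i=g(Q^\star,z_i)$ therefore satisfy \eqref{eq:SZ} with $\sigma=1$ and $L=2/\sqrt\lambda$.

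The residual of $Q^\star$ under the empirical law is $\hat R=\frac1m\sum_i\psi_i-\lambda Q^\star=\frac1m\sum_i\psi_i-\E\psi_1$. Identity \eqref{eq:telescope} for the empirical law reads
\[
\hP^T-\cP^T=\sum_{j=1}^T\hat R_j\,\hC_\lambda^{-1}\hP^{T-j}.
\]
The Cauchy--Schwarz inequality and $\|\cP^T\|\le1/(2\sqrt\lambda)$ now give \eqref{eq:plugin}.

Next let $\lambda\ge5\sqrt{\ell/m}$. The operators $\Phi(y_i)\otimes\Phi(y_i)-\Phi(x_i)\otimes\Phi(x_i)$ have mean zero and Hilbert--Schmidt norm at most $\sqrt2$. By \eqref{eq:SZ}, with probability at least $1-\delta$,
\[
\|\hC_{YY}-\hC_{XX}\|\le2\sqrt{\ell/m}+2\sqrt2\,\ell/m\le\lambda .
\]
On this event Lemma~\ref{lem:dissipation} applies to the empirical law, and it bounds the sum in \eqref{eq:plugin} by $\|\hC_\lambda^{-1/2}\nu_0\|^2/\lambda$. The prefactor is at most $(\sqrt2+\frac45)\sqrt{\ell/m}\le3\sqrt{\ell/m}$.
\end{proof}

\subsection{The true state distribution}

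\begin{proof}[Proof of Proposition~\ref{prop:true}]
We use \eqref{eq:moments} with $\tau=1$, and the decomposition
\begin{equation}\label{eq:four}
\tilde\nu_T-\cE p_T=(\hat\nu_\mu-\cE\mu)+\bar Q_T(\hat\nu_0-\cE p_0)-\bar Q_T(\hat\nu_\mu-\cE\mu)+(\bar Q_T\cE u_0-\cE u_T).
\end{equation}

(i) The errors of $\hat\nu_0$ and $\hat\nu_\mu$ are $O_\Prob(m^{-1/2})$, and $\sup_{T\ge1}\|\bar Q_T\|\le\|\bar Q\|=O_\Prob(\lambda^{-1/2})$. So the first three terms of \eqref{eq:four} are $O_\Prob((\lambda m)^{-1/2})$, uniformly in $T$. The same holds for $(\bar Q_T-\cP^T)\cE u_0$, by \eqref{eq:res2err} and $\|\cE u_0\|_\lambda\le\|u_0\|_{L^2_\mu}$.

It remains to compare $\cP^T\cE u_0$ with $\cE u_T$. We have $\cP^T\cE=\cE(\cK^*S_\lambda)^T$ with $S_\lambda=\iota\iota^*(\iota\iota^*+\lambda I)^{-1}$. The operators $S_\lambda$ are contractions. They converge strongly to $I$ as $\lambda\to0$, because $\HH$ is dense. Hence $(\cK^*S_\lambda)^Tu_0\to u_T$ for each fixed $T$. For fixed $J$,
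\[
\sup_{T\ge J}\|(\cK^*S_\lambda)^Tu_0-u_T\|_{L^2_\mu}\le\|(\cK^*S_\lambda)^Ju_0\|_{L^2_\mu}+\|u_J\|_{L^2_\mu}\longrightarrow2\|u_J\|_{L^2_\mu}.
\]
Letting $J\to\infty$ and using $\|\cE\|\le1$ proves (i).

(ii) Abbreviate $d_j=d_j(\bar Q,z)$, $G=G(\bar Q)$ and $D=D(\bar Q)$. Let $\mathcal A(u)=\inf_h\{\|u-h\|^2_{L^2_\mu}+\|h\|^2/m\}$. For $u\in L^2_\mu$ we have $\E_z[u(x)d_j]=\bar Q_{j-1}\cE\cK^*u-\bar Q_j\cE u$. Therefore
\[
\cE u_T-\bar Q_T\cE u_0=\sum_{j=1}^T\E_z[u_{T-j}(x)\,d_j].
\]
For $h\in\HH$ we have $\E_z[h(x)d_j]=G_jh$. Splitting $u=h+(u-h)$ and optimizing over $h$ gives
\[
\|\E_z[u(x)d_j]\|\le\bigl(m\|G_j\|^2+\E_z\|d_j\|^2\bigr)^{1/2}\mathcal A(u)^{1/2}.
\]
By Cauchy--Schwarz,
\[
\sup_T\|\cE u_T-\bar Q_T\cE u_0\|^2\le(m\|G\|^2+D)\sum_{j\ge0}\mathcal A(u_j).
\]
Since $G=R(\bar Q)+\bar Q/m$, \eqref{eq:moments} gives $\E(m\|G\|^2+D)\le64+1+2$.

For the other terms, let $f_j=\bar Q_j(\Phi(\cdot)-\cE\mu)\in L^2_\mu(\XX;\HH)$. Then $\|f_0\|\le1$ and $f_j=\cK_0f_{j-1}-r_j$, where $r_j$ is the centered version of $x\mapsto\E_z[d_j\mid x]$. Here $\cK_0$ acts coordinatewise, which does not change the norms of its powers. Since $\sum_j\|r_j\|^2\le D$, Young's convolution inequality gives $\sum_{j\ge0}\|f_j\|^2\le s^2(1+D)$. Conditionally on the training pairs, for every $j\ge0$,
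\[
\E\|\bar Q_j(\hat\nu_\mu-\cE\mu)\|^2=\frac{\|f_j\|^2}m,\qquad
\E\|\bar Q_j(\hat\nu_0-\cE p_0)\|^2\le\frac{\|q\|_\infty\|f_j\|^2}m .
\]
The case $j=0$ covers the first term of \eqref{eq:four}. Bounding the supremum over $T$ by the sum, and using $\E D\le2$ and $\|q\|_\infty\ge1$, completes the proof.
\end{proof}

\section{Derivation of the lower bounds}

\subsection{Arbitrary procedures}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a two-point argument. Let $\Prob_0,\Prob_1$ be the laws of the data under two systems, with $\KL(\Prob_0\,\|\,\Prob_1)\le\tau/8$. Let $A$ be the event that the tube violates \eqref{eq:valid} for the operator of system~$1$. Validity gives $\Prob_1(A)\le\mathrm e^{-\tau}$. The data processing inequality then gives $\KL(\Prob_0\,\|\,\Prob_1)\ge\tau\,\Prob_0(A)-\log2$. As $\tau\ge4\log2$, we get $\Prob_0(A)\le3/8$. So, with $\Prob_0$-probability at least $1-\frac38-\frac1{16}>\frac12$, the tube satisfies \eqref{eq:valid} for both systems.

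In both parts we take
\[
\theta_0=\lambda,\qquad\theta_1=\lambda(1+t),\qquad t=\sqrt{\frac\tau{32\lambda m}}\le1 .
\]
The divergence between Bernoulli laws with these parameters is at most $\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le2\lambda t^2$.

(i) One training pair is a function of a fair coin and two independent draws from $\mu_\theta$. Hence $\KL(\Prob_0\,\|\,\Prob_1)\le4m\lambda t^2=\tau/8$.

Mixtures of the states $1$ and $3$ have embeddings $ue_1$ with $u\in[\sqrt\lambda,1]$. So both $\nu_0$ and $\nu_0+\rho_0e_1$ are embeddings of distributions in the initial ball. Also $\|\nu_0\|_\lambda\le\|\nu_0\|/\sqrt\lambda=N$.

Write $a=(1-\theta)/2$. Then $\cC_{XX}=\diag(a\lambda+\theta,\,a)$ and $\ip{e_2}{\cC_{YX}e_1}=\frac12a\sqrt\lambda+\frac12a(a\sqrt\lambda+\theta)$. Therefore
\[
\chi(\theta):=\ip{e_2}{\cP e_1}=\frac a2\cdot\frac{\sqrt\lambda+b}{\lambda+b},\qquad b=\frac\theta{1+a}=\frac{2\theta}{3-\theta}.
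\]
On $[\lambda,2\lambda]$ we have $a\ge1/4$, $a'<0$, $b\le2\lambda$ and $b'\ge2/3$. Also $\sqrt\lambda-\lambda\ge\sqrt\lambda/2$. It follows that
\[
\chi\ge\frac1{24\sqrt\lambda},\qquad
-\chi'\ge\frac a2\cdot\frac{(\sqrt\lambda-\lambda)\,b'}{(\lambda+b)^2}\ge\frac1{216\,\lambda^{3/2}} .
\]
On the event found above, the ball at $T=1$ contains the image of $\nu_0+\rho_0e_1$ under system~$0$ and the image of $\nu_0$ under system~$1$. Comparing their $e_2$-coordinates,
\[
2\rho_1\ge\chi(\theta_0)\rho_0+N\sqrt\lambda\,\bigl(\chi(\theta_0)-\chi(\theta_1)\bigr)\ge\frac{\rho_0}{24\sqrt\lambda}+\frac{Nt}{216}.
\]
The claim follows since $432\sqrt{32}<2500$.

(ii) Let $\theta$ be the switching probability. Then $\KL(\Prob_0\,\|\,\Prob_1)\le2m\lambda t^2\le\tau/8$. Write $\Phi(x_\pm)=u\pm v$. Then $u\perp v$ and $r:=\|v\|^2\ge1/4$. We have
\[
\cC_{XX}=u\otimes u+v\otimes v,\qquad\cC_{YX}=u\otimes u+(1-2\theta)\,v\otimes v .
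\]
So the coordinate of $\cP^T\nu_0$ along $v/\|v\|$ is $\sqrt r\,(1+\lambda/r)^{-T}(1-2\theta)^T$. By the mean value theorem, its values at $\theta_0$ and $\theta_1$ differ by at least
\[
\tfrac12(1+4\lambda)^{-T}\cdot2\lambda t\,T(1-4\lambda)^{T-1}.
\]
For $T=\lfloor1/\lambda\rfloor$ and $\lambda\le1/8$, this is at least a positive absolute constant times $t$.
\end{proof}

\subsection{Powers of the ridge estimator}

\begin{proof}[Proof of Proposition~\ref{prop:pluginlower}]
Here $X,Y$ are jointly Gaussian and standard, with correlation $1/2$. Let $S=(0,\infty)$, so that $\Prob(X\in S,\,Y\notin S)=1/6$. Split $S$ into intervals $S_1,\dots,S_n$ of equal $\mu$-mass, and set
\[
\varphi=\tfrac13\bigl(1+\sqrt\lambda\,1_S\bigr),\qquad
k(x,x')=\varphi(x)\varphi(x')+\tfrac12\sum_{l=1}^n1_{S_l}(x)1_{S_l}(x').
\]
Then $k(x,x)\le1$, and $\varphi$ together with the functions $1_{S_l}/\sqrt2$ is an orthonormal basis of $\HH$. Let $\nu_0=\varphi/3$. It is the embedding of the density $2\cdot1_{S^c}$, so $\|\nu_0\|_\lambda\le\sqrt2$. We choose $n$ large for the given $m$ and $\lambda$. All implied constants below are absolute, and $\lambda\le m_0^{-1/2}$ is as small as needed.

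\emph{The true operator.} A unit vector of $\HH$ orthogonal to $\varphi$ has squared $L^2_\mu$ norm $1/(4n)$. So $\cC_{XX}$ and $\cC_{YX}$ differ from their compressions to $\R\varphi$ by $O(n^{-1/2})$ in operator norm. Hence, for fixed $T$ and $n\to\infty$,
\begin{equation}\label{eq:poplimit}
\ip\varphi{\cP^T\nu_0}\to\tfrac13\vartheta^T,\qquad\vartheta=\frac{\E\,\varphi(X)\varphi(Y)}{\lambda+\E\,\varphi(X)^2}.
\end{equation}
Direct calculation gives $1-\vartheta=A/B$, where
\[
A=9\lambda+\lambda/6,\qquad B=9\lambda+1+\tfrac12\bigl[(1+\sqrt\lambda)^2-1\bigr].
\]

\emph{The empirical operator.} With probability tending to one as $n\to\infty$, no two of the $2m$ observed states lie in the same interval $S_l$. On this event $k(x_i,y_l)=\varphi(x_i)\varphi(y_l)$ for all $i,l$, and
\[
K_{XX}+m\lambda I=\varphi(\mathbf x)\varphi(\mathbf x)^\top+m\lambda\diag(\omega_i)^{-1},\qquad
\omega_i=1-\kappa1_S(x_i),\quad\kappa=\frac1{1+2\lambda m}.
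\]
Suppose that $\nu(\mathbf x)=t\,\varphi(\mathbf x)$ for some number $t$. By \eqref{eq:ridge} and the Sherman--Morrison formula, $(\hP\nu)(\mathbf x)=t\hat\vartheta\,\varphi(\mathbf x)$ and $\ip\varphi{\hP\nu}=t\hat\vartheta$, where
\[
\hat\vartheta=\frac{\sum_i\omega_i\varphi(x_i)\varphi(y_i)}{m\lambda+\sum_i\omega_i\varphi(x_i)^2}.
\]
By induction, $\ip\varphi{\hP^T\nu_0}=\hat\vartheta^T/3$. Let $\hat a$, $\hat b$ and $\hat s$ be the fractions of pairs that leave $S$, enter $S$ and start in $S$. Then $1-\hat\vartheta=\hat A/\hat B$, where
\begin{align*}
\hat A&=9\lambda+(1-\kappa)\lambda\hat a-\sqrt\lambda\,(\kappa\hat a+\hat b-\hat a),\\
\hat B&=9\lambda+1+\hat s\bigl[(1-\kappa)(1+\sqrt\lambda)^2-1\bigr].
\end{align*}

\emph{Comparison.} By reversibility, $\hat b\ge\hat a$ with probability at least $1/2$. By Chebyshev's inequality, each of $|\hat a-\frac16|$ and $|\hat s-\frac12|$ exceeds $2/\sqrt m$ with probability at most $1/16$. For large $n$, all the favorable events therefore hold together with probability at least $1/3$. We work on their intersection.

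The assumptions on $\lambda$ give $1/(3\lambda m)\le\kappa\le1/3$ and $2/\sqrt m\le6\kappa$. For large $m_0$ we have $\hat a\ge1/7$ and $B,\hat B\in[\frac12,2]$. Consequently $A-\hat A\ge\sqrt\lambda\,\kappa/7-6\lambda\kappa$ and $|\hat B-B|=O(\kappa)$, and so
\[
\hat\vartheta-\vartheta=\frac{A-\hat A}{\hat B}+A\Bigl(\frac1B-\frac1{\hat B}\Bigr)
\ge\frac{\sqrt\lambda\,\kappa}{14}-O(\lambda\kappa)\ge\frac{\sqrt\lambda\,\kappa}{20}.
\]
Since $\vartheta\ge1-10\lambda>0$, convexity gives, at $T=\lfloor1/\lambda\rfloor$,
\[
\hat\vartheta^T-\vartheta^T\ge T\vartheta^{T-1}(\hat\vartheta-\vartheta)\ge\frac{c'}{\lambda^{3/2}m}
\]
with an absolute constant $c'>0$. As $\|\varphi\|=1$, the claim follows from \eqref{eq:poplimit} with $c=c'/4$, once $n$ is large enough.
\end{proof}

\end{document}
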